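# Binary digits of the root and convergence of a finite-qubit annealing algorithm for a linear equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterative algorithm of Shalgin and Tikhomirov for the equation $ax=b$, $1/2\le a<1$, in which each correction is a Boltzmann sample from a grid in $(-2,2)$ encoded by $n_q\ge3$ qubits. We ask whether its convergence depends on $b$. We prove that every temperature belongs to one of three phases, determined by $a$ and $n_q$ alone. Suppose that the root is not a dyadic rational, and let $S$ be the set of positions at which its binary digits change. In the cold phase the algorithm almost surely converges at least exponentially fast, and the number of steps needed for accuracy $2^{-m}$ is of order $|S\cap[1,m]|$. In the hot phase it almost surely diverges exponentially. In the critical phase it converges, almost surely, if and only if $\sum_{m\in S}1/m<\infty$. All three phases occur when, for example, $a\ge0.96$ and $n_q\ge8$.

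**Keywords:** quantum annealing, linear equation, Boltzmann distribution, phase transition, binary expansion, random strings.

## 1. Introduction

Quantum annealing [1] is a heuristic for minimizing a quadratic function of binary variables. A real annealer is noisy, and its output is commonly modelled by a Boltzmann distribution. To solve a linear equation on such a device, one writes the unknown in binary and minimizes the squared residual. One call gives only a few digits, so the residual is rescaled and the call is repeated.

Rogers and Singleton [2] implemented iterated division of this kind on a D-Wave machine. Castro et al. [3] studied how conditioning affects an iteration for linear systems. Shalgin and Tikhomirov [4] proved convergence theorems for the equation $ax=b$ that take the noise into account. In their model a value of energy $H$ has weight $e^{-\beta^2H}$. With infinitely many qubits and normally distributed corrections, they obtain convergence for $\beta>e^{-\gamma/2}$ and divergence for $\beta<e^{-\gamma/2}/2$, where $\gamma$ is Euler's constant. With finitely many qubits they give a sufficient condition for exponential convergence and evaluate it numerically.

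The right-hand side $b$ plays no role in these results. In the normal model even the law of the error is independent of $b$. With finitely many qubits, however, all approximations are dyadic rationals. The noise does not touch the remote digits of the root, and the algorithm has to work through them. This raises a question: **can the same annealer, at the same temperature, converge for one right-hand side and fail for another?**

We answer it for the finite-qubit algorithm of [4] that seeks the correction in $(-2,2)$ without using its sign. We allow any $a\in[1/2,1)$ and any number $n_q\ge3$ of qubits. Apart from dyadic roots, which can be hit exactly, the answer is *yes at critical values of $\beta$, and no at all others* (Theorem 1). At a critical value, convergence is decided by a series built from the binary digits of the root. For instance, the iterates converge to $\sum_k2^{-k^2}$, but not to $1/3$ or to $\sum_{p\text{ prime}}2^{-p}$. In the cold phase the same digits determine the running time up to a constant factor. Critical values exist whenever $a>11/12$ and $n_q$ satisfies an explicit lower bound (Theorem 2). We do not prove that the critical value is unique.

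Several earlier ideas are relevant. Without noise, the algorithm is a relative of SRT division, which gains speed by shifting over runs of equal bits [5, 6]. With noise, the binary expansion of the error resembles a word that is randomly rewritten at one end. Gairat, Malyshev, Menshikov and Pelikh [7] classified such random strings by recurrence type; see [8] for the related probabilistic pushdown automata. In those models a transition depends on boundedly many symbols. Here it depends on the whole infinite expansion, and discontinuously. Homburg and Kalle [9] proved a trichotomy for expanding and contracting affine maps chosen with constant probabilities, according to the sign of an explicit Lyapunov exponent. Here the probabilities depend on the point, and there is in general no exponent common to all roots.

Our main tool is a Harnack-type inequality that compares all roots with each other (Lemma 5). It rests on a supermartingale built from the 2-adic valuation. The use of the 2-adic tree is familiar from random walks on affine groups [10]. The idea of separating phases by finite-size criteria is borrowed from percolation theory; see, for example, [11].

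In Section 2 we describe the error as a Markov chain and relate its progress to the digits of the root. The main theorem is stated in Section 3.1. In Section 3.2 we compare different starting points, and in Section 3.3 we classify the excursions of the error. The main theorem is proved in Section 3.4. In Section 3.5 we give conditions under which each phase occurs.

## 2. Preliminary constructions

Fix $a\in[1/2,1)$, $\beta>0$ and an integer $n_q\ge3$. Put
$$M=2^{n_q-1},\qquad \alpha=\frac{M}{4a},\qquad s=n_q+1,\qquad \xi=\frac ba .$$
Then $M\ge4$ and $M/4<\alpha\le M/2$. Integers $j$ with $|j|<M$ are called *moves*.

**Definition 1.** Let $x_0$ be a dyadic rational. Given $x_n\ne\xi$, choose $l_n\in\mathbb Z$ with $2^{l_n}|b-ax_n|\in(1/2,1]$. Draw $\Delta$ from $\{2j/M:|j|<M\}$ with probability proportional to
$$\exp\left(-\beta^2\big(a\Delta-2^{l_n}(b-ax_n)\big)^2\right),$$
and put $x_{n+1}=x_n+2^{-l_n}\Delta$. If $x_n=\xi$, the sequence stays there.

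This is the algorithm of [4, Section 3.4] with search set $\Omega^\pm_{r,1}$, $r=2-n_q$. In [4] the first step is not rescaled. That convention is covered by starting from $x_1$.

Let $z_n=\xi-x_n$. The *level* $L(z)$ of a number $z\ne0$ is the integer such that
$$\alpha<2^{-L(z)}|z|\le2\alpha .$$
We put $L(0)=-\infty$ and $L_n=L(z_n)$. The error is a Markov chain. From $z=2^ku$, where $L(u)=0$, it goes to $z-2^kj$ with probability
$$p_j(u)=\frac{w_j}{\sum_{|i|<M}w_i},\qquad w_j=\exp\left(-\frac{\beta^2(u-j)^2}{4\alpha^2}\right).$$
We write $P$ for its transition operator. The chain commutes with $z\mapsto-z$ and $z\mapsto2z$. A step made from a level at least $k$ preserves the residue of $z$ modulo $2^k$.

Throughout, $c$ and $C$ denote positive constants that depend only on $a,n_q,\beta$ and may change from line to line. Since $|u-j|<6\alpha$, we have $e^{-9\beta^2}\le w_j\le1$. Also, $\ln p_j$ is Lipschitz on $[-2\alpha,2\alpha]$. Hence, for $u,u'$ of level $0$,
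$$p_j(u)\ge\varepsilon:=\frac{e^{-9\beta^2}}{2M},\qquad p_j(u')\ge(1-C|u-u'|)\,p_j(u).\tag{1}$$

**Lemma 1.** *Let $L(u)=0$ and $k_j=L(u-j)$.*

1) *If $0<\theta\le2$ and $\theta M/2$ is an integer, there are $\theta M/2$ consecutive moves with $|u-j|\le\theta\alpha$. In particular, at least $M/2$ moves have $k_j\le-1$, and at least $M/4$ have $k_j\le-2$.*
2) *Some move has $k_j\ge1$. At most $M/2$ moves of each parity have $k_j\ge1$.*
3) *Always $k_j\le2$, and the moves with $k_j=2$ lie among $M/2$ consecutive integers.*

*Proof.* We may assume $u>0$. The interval $[u-\theta\alpha,\min(u+\theta\alpha,M))$ lies in $(-M,M)$. Its length is at least $\min(2\theta\alpha,\,M-(2-\theta)\alpha)\ge\theta M/2$, which gives item 1.

The move $j=1-M$ has $k_j\ge1$. There are at most $M$ moves of each parity, and by item 1 with $\theta=2$ at least $M/2$ of them have $k_j\le0$.

Finally, $|u-j|<6\alpha$, and $|u-j|>4\alpha$ forces $-M<j<-2\alpha<-M/2$. ∎

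Put
$$\tau_k=\min\{n\ge0:L_n<k\},\qquad \sigma_h=\min\{n\ge0:L_n\ge h\}.$$
Each step lowers the level with probability at least $\varepsilon$. So the exit time from any strip of levels of fixed width has an exponential tail, uniformly in the starting point.

**Lemma 2.** *Let $u>0$ have level $0$, and let $y\in u+\mathbb Z$ be positive and of level $k\ge0$. Then $y$ can be reached from $u$ in at most $2k+1$ steps without visiting negative levels.*

*Proof.* Two positive points of level $k$ that are congruent modulo $2^k$ differ by less than $2^kM$, so they are one step apart. This settles $k=0$.

For $k\ge1$, let $y'$ be the least positive point of level $k$ congruent to $y$ modulo $2^k$. Then $2^{1-k}y'\in(2\alpha,2\alpha+2]$. Since $\alpha>1$, the point $y''=y'-2^{k-1}j$ is positive and of level $k-1$ for some $j\in\{1,2\}$. Apply induction to $y''$ and append the steps $y''\to y'\to y$. ∎

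We write $\{t\}$ for the fractional part of $t$, and $\|t\|$ for its distance to $\mathbb Z$.

**Definition 2.** A time $n$ is a *record* if $z_n\ne0$ and $L_n<L_i$ for all $i<n$. The *excursion* from this record is the path from time $n$ to time $\tau_{L_n}$. An integer $i$ is a *switch* of a real number $z$ if $\{2^{-i}z\}\in[1/4,3/4)$.

Thus $i$ is a switch when the binary digits of weights $2^{i-1}$ and $2^{i-2}$ differ. The next lemma shows that records and switches accompany each other.

**Lemma 3.** *Let $z_0\neq 0$.*

1) *If $i\le L_0$ is a switch of $z_0$ and $\tau_i<\infty$, then $\tau_i$ is a record with level in $[i-s,i-1]$. In particular, one record arises in this way from at most $s$ switches.*
2) *Consider a record of level $k$, and let $i$ be the largest switch of $z_0$ with $i\le k$. With conditional probability at least $\varepsilon^2$, the excursion from this record ends at a level below $i$. If there is no such switch, it ends at $0$ with conditional probability at least $\varepsilon^2$.*

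*Proof.* We have $z_{\tau_i}\equiv z_0 \pmod{2^i}$, so $|z_{\tau_i}|\ge2^{i-2}$. Since $|z|\le M2^{L(z)}$, item 1 follows.

For item 2, let the chain be at $2^ku\equiv z_0\pmod{2^k}$, say with $u>0$. If $u\le M-1/2$, then an integer nearest to $u$ is a move. Otherwise the move $j=1$ preserves the level and leads to the previous case. So with probability at least $\varepsilon^2$ the excursion ends at a point of modulus $2^k\|2^{-k}z_0\|$.

If $t$ is not a switch, then $2^t\|2^{-t}z_0\|=2^{t-1}\|2^{1-t}z_0\|$. The modulus therefore equals $2^i\|2^{-i}z_0\|<\alpha2^i$. If there is no switch, it is at most $2^t$ for every $t\le k$, and so it is zero. ∎

## 3. Convergence of the algorithm

### 3.1. The three phases

For a root that is not a dyadic rational, write $\{\xi\}=\sum_{m\ge1}d_m2^{-m}$ with $d_m\in\{0,1\}$. Put
$$S=\{m\ge1:d_m\ne d_{m+1}\},\qquad N_m=|S\cap[1,m]|,\qquad T_m=\min\{n:|x_n-\xi|\le2^{-m}\}.$$

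**Theorem 1.** *Let $a\in[1/2,1)$ and $n_q\ge3$. The values $\beta>0$ split into three disjoint, possibly empty, sets, called cold, critical and hot. These sets depend only on $a$ and $n_q$, and the cold and hot sets are open. For every dyadic $x_0$ and every $b$ such that $\xi=b/a$ is not dyadic, the following hold almost surely.*

1) *If $\beta$ is cold, then $\limsup_n\frac1n\ln|x_n-\xi|\le-c$ and*
$$\frac1{n_q+1}\le\liminf_{m\to\infty}\frac{T_m}{N_m}\le\limsup_{m\to\infty}\frac{T_m}{N_m}\le C .$$
2) *If $\beta$ is critical and*
$$\sum_{m\in S}\frac1m<\infty,\tag{2}$$
*then $x_n\to\xi$. If $\beta$ is critical and (2) fails, then $\liminf_n|x_n-\xi|=0$ and $\limsup_n|x_n|=\infty$.*
3) *If $\beta$ is hot, then $\liminf_n\frac1n\ln|x_n|\ge c$.*

*If $\xi\ne x_0$ is dyadic, let $T=\min\{n:x_n=\xi\}$. For cold $\beta$, $\mathbb ET<\infty$. For critical $\beta$, $T<\infty$ almost surely but $\mathbb ET=\infty$. For hot $\beta$, $\mathbb P(T=\infty)>0$.*

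**Remark 1.** By the last assertion, the single equation $ax=a$, started at $x_0=0$, determines the phase. For example, if the annealer finds the root $1$ in finite expected time, then it converges at least exponentially fast for every $b$. Item 1 shows that the speed does depend on $b$. For $\xi=1/3$ the time $T_m$ is of order $m$, and for $\xi=\sum_k2^{-k^2}$ it is of order $\sqrt m$.

The phases will be defined through the heights of excursions. For $u$ of level $0$ and $h\ge1$, put
$$f_h(u)=\mathbb P_u(\sigma_h<\tau_0),\qquad \overline f_h=\sup_uf_h(u),\qquad \underline f_h=\inf_uf_h(u).$$
These quantities are nonincreasing in $h$. There is at most one record at each level, so the strong Markov property gives
$$\mathbb P_z(\sigma_h<\tau_{k'})\le\sum_{i=k'}^{k}\overline f_{h-i},\qquad k'\le k=L(z)<h.\tag{3}$$
Let $B_h=\max(1,\max_{1\le i\le h}i\overline f_i)$. Then
$$\mathbb P_z(\sigma_h<\tau_0)\le\frac{2(k+1)B_h}{h},\qquad k=L(z)\ge0.\tag{4}$$
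For $k\le h/2$ this follows from (3), and for $k>h/2$ the right side exceeds $1$.

### 3.2. Comparison of starting points

We first show that, at every temperature, an excursion is unlikely to visit any prescribed high point. For $u$ of level $0$, let $G(u,y)$ be the expected number of visits to $y$ before $\tau_0$. It vanishes unless $y\in u+\mathbb Z$ and $L(y)\ge0$.

**Lemma 4.** *With $\lambda=e^{\beta^2/5}$, we have $G(u,y)\le C\lambda^{-L(y)}$ whenever $L(u)=0$ and $L(y)\ge0$.*

*Proof.* Let $y\in u+\mathbb Z$, and let $v_2$ be the 2-adic valuation, with $v_2(0)=\infty$. On $u+\mathbb Z$ define
$$W(z)=\lambda^{\min(L(z),\,v_2(z-y))},$$
where $\lambda^{-\infty}=0$. Let $k=L(z)\ge0$. If $v_2(z-y)<k$, then a step preserves this valuation, so $PW(z)\le W(z)$.

Otherwise $z-y=2^k\zeta$ with $\zeta\in\mathbb Z$. The move $j$ then multiplies $W$ by $\lambda^{\eta_j}$, where
$$\eta_j=\min(k_j,v_2(\zeta-j)),\qquad k_j=L(2^{-k}z-j).$$
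If $k_j<0$, then $\eta_j=k_j$ and $w_j\ge e^{-\beta^2/4}$. If $\eta_j>0$, then $k_j\ge1$, $j\equiv\zeta\pmod2$ and $w_j\le e^{-\beta^2}$. Lemma 1 gives
$$\sum_{\eta_j>0}\eta_j\le\frac M2+\frac M4\le\sum_{\eta_j<0}\min(|\eta_j|,2).$$
For $\eta\in\{1,2\}$ we have $\lambda^\eta-1\le\eta\lambda(\lambda-1)$. For $\eta\le-1$ we have $1-\lambda^\eta\ge\min(|\eta|,2)\lambda^{-2}(\lambda-1)$. Therefore
$$\sum_jw_j(\lambda^{\eta_j}-1)\le\frac{3M}4(\lambda-1)\left(\lambda e^{-\beta^2}-\lambda^{-2}e^{-\beta^2/4}\right)<0,$$
because $\lambda^3<e^{3\beta^2/4}$. So $PW(z)\le(1-c)W(z)$ in this case, which includes $z=y$.

Thus $W(z_{n\wedge\tau_0})$ is a nonnegative supermartingale starting at $1$. It loses at least $c\lambda^{L(y)}$ in conditional expectation at each visit to $y$. Hence $c\lambda^{L(y)}G(u,y)\le1$. ∎

**Lemma 5.** *For every $\delta>0$ there is $C_\delta$ such that, for all $h\ge1$,*
$$\overline f_h\le C_\delta\,\underline f_h+\delta\,\frac{B_h}h .$$

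*Proof.* Let $K\ge1$ be an integer, to be chosen independently of $h$. For $h\le K$ we have $\underline f_h\ge\varepsilon^K$, so assume $h>K$. For real $z$ put
$$\psi(z)=\mathbb P_z(\sigma_h<\tau_K),\qquad\psi_*(z)=\inf_{|t|\le1}\psi(z+t),\qquad D=\psi-\psi_* .$$
These functions are even, take values in $[0,1]$, and vanish at levels below $K$. We first bound $D$, then show that $D$ is small on average, and finally bound $\psi_*$ by $\underline f_h$.

Call $z$ *regular* if $L$ is constant on $[z-1,z+1]$. Let $z$ be regular, with $K\le k=L(z)<h$. For $|t|\le1$ the move $j$ takes $z+t$ to $(z-2^kj)+t$. By (1),
$$\psi(z+t)=P\psi(z+t)\ge(1-C2^{-k})P\psi_*(z).$$
Since $P\psi_*(z)\le P\psi(z)=\psi(z)$, it follows that $D(z)\le PD(z)+C2^{-k}\psi(z)$. At regular points of level at least $h$ we have $D=0$, and everywhere $D\le\psi$.

Put $F(z)=\big(C2^{-L(z)}+\mathbf 1_{\{z\text{ is not regular}\}}\big)\psi(z)$. We have shown that
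$$D(z)\le F(z)+\mathbf 1_{\{L(z)<h\}}PD(z)\qquad\text{for }L(z)\ge K.$$
The chain leaves the strip $K\le L<h$ almost surely, so iteration gives
$$D(z)\le\mathbb E_z\sum_{n<\tau_K}F(z_n).\tag{5}$$

Now start the chain at a point $u$ of level $0$. Call a time $n$ an *entrance* if $1\le n<\tau_0$ and $L_{n-1}<K\le L_n$. Let $\nu(z)$ be the expected number of entrances with $z_n=z$. The measure $\nu$ is supported on levels $K$ and $K+1$. Level $k\ge0$ contains at most $C2^k$ points of $u+\mathbb Z$, so by Lemma 4 the total mass of $\nu$ is at most $C2^K$.

On the event $\sigma_h<\tau_0$, the last entrance up to time $\sigma_h$ is followed by a climb to a level at least $h$ that stays at levels at least $K$. Hence
$$f_h(u)\le\sum_z\nu(z)\psi(z)=\sum_z\nu(z)\psi_*(z)+\sum_z\nu(z)D(z).\tag{6}$$
The time intervals from an entrance to the next fall below $K$ are disjoint. A point of level $k$ that is not regular lies within distance $1$ of $\pm\alpha2^k$ or $\pm\alpha2^{k+1}$, so $u+\mathbb Z$ contains at most $12$ such points. By (5), Lemma 4 and (4),
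$$\sum_z\nu(z)D(z)\le\sum_{L(y)\ge K}G(u,y)F(y)\le C\frac{B_h}h\sum_{k\ge K}(k+1)\lambda^{-k}.$$
Choose $K$ so that the right side is at most $\delta B_h/h$.

Finally, let $z$ have level $K$ or $K+1$, and let $u'>0$ be any point of level $0$. The interval $[|z|,|z|+1]$ contains a point $y\in u'+\mathbb Z$, and $K\le L(y)\le K+2$. Lemma 2 gives
$$f_h(u')\ge\varepsilon^{2K+5}\psi(y)\ge\varepsilon^{2K+5}\psi_*(z).$$
So the first sum on the right of (6) is at most $C2^K\varepsilon^{-2K-5}\underline f_h$. ∎

### 3.3. Heights of excursions

An excursion that climbs high usually creates many switches. On the way back, these switches give the chain many further chances to climb.

**Lemma 6.** *There is $\rho>0$ such that, for all $u$ of level $0$ and all integers $h,t\ge1$,*
$$\mathbb P_u\big(\sigma_h<\tau_0<\sigma_{t+\lceil\rho h\rceil}\big)\le C\lambda^{-h/2}+f_h(u)\exp\left(1-\frac{\rho h}{s}\,\underline f_t\right).$$

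*Proof.* Choose $\rho\in(0,1/4)$ so small that $\sum_{i\le2\rho h}\binom hi\le\lambda^{h/2}$ for all $h$. Call a point $y\in u+\mathbb Z$ of level $h$ or $h+1$ *poor* if it has at most $2\rho h$ switches in $\{1,\dots,h\}$.

Given $y$ modulo $2^{i-1}$, the two possible values of $\{2^{-i}y\}$ differ by $1/2$, and exactly one of them makes $i$ a switch. So the switches in $\{1,\dots,h\}$ determine $y$ modulo $2^h$. As $|y|\le2^{h+1}M$, there are at most $C\lambda^{h/2}$ poor points. By Lemma 4, the probability of visiting one before $\tau_0$ is at most $C\lambda^{-h/2}$.

Suppose that $\sigma_h<\tau_0$ and that $z_{\sigma_h}$ is not poor. Restart the chain at this point, which has at least $\rho h-s$ switches in $(\rho h+s,h]$. By Lemma 3, to fall below $0$ the restarted chain must complete at least $\rho h/s-1$ excursions from records of level at least $\rho h$. Each of them rises by $t$ with conditional probability at least $\underline f_t$. The probability that the chain falls below $0$ with no such rise is therefore at most $\exp(1-\rho h\underline f_t/s)$. ∎

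The proofs show that $\rho$ and the constants in Lemmas 4 and 6 can be chosen locally uniformly in $\beta>0$.

**Definition 3.** The value $\beta$ is *cold* if $h\overline f_h<1/4$ for some $h$. It is *hot* if $\sup_hh\overline f_h=\infty$, and *critical* if it is neither cold nor hot.

**Proposition 1.** *The cold and hot sets are disjoint and open. Moreover:*

1) *if $\beta$ is cold, then $\mathbb P_u(\tau_0>n)\le Ce^{-cn}$ for all $u$ of level $0$, and $\overline f_h\le Ce^{-ch}$;*
2) *if $\beta$ is critical, then $c/h\le\underline f_h\le\overline f_h\le C/h$ for all $h\ge1$;*
3) *if $\beta$ is hot, then $f_\infty:=\inf_h\underline f_h>0$.*

*Proof.* For item 1, fix $h$ with $h\overline f_h<1/4$. Cut the trajectory into blocks, ending a block as soon as the level differs by at least $h$ from its value at the start of the block. By (3), a block ends with a rise with conditional probability at most $h\overline f_h$. Such a rise is at most $h+1\le2h$.

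The levels at the ends of blocks are thus dominated by a random walk with steps $2h$ and $-h$, taken with probabilities $1/4$ and $3/4$. This walk has negative drift, so the number of blocks before $\tau_0$ has an exponential tail. The lengths of the blocks have uniform conditional exponential tails. Hence, for small $\delta>0$, the first $\delta n$ blocks last longer than $n$ only with exponentially small probability. This gives the bound for $\tau_0$. The bound for $\overline f_h$ follows because $\sigma_h\ge h/2$.

In item 2 we have $h\overline f_h\ge1/4$ for all $h$, and $B_h$ is bounded. Apply Lemma 5 with $\delta\sup_hB_h\le1/8$.

Before treating item 3, we prove a criterion valid for any $\beta$. Put $A_h=h\underline f_h\le h$ and $h'=h+\lceil\rho h\rceil$. If $A_h\ge1$, then
$$\lambda^{-h/2}\le f_h(u)\,h\lambda^{-h/2}\le Cf_h(u)e^{-cA_h}.$$
Lemma 6 with $t=h$ now gives $f_{h'}(u)\ge f_h(u)(1-Ce^{-cA_h})$. Choose $A\ge1$ so that $(1+\rho)(1-Ce^{-cA})\ge1+\rho/2$. If $A_h\ge A$, then
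$$\underline f_{h'}\ge\underline f_h\,(1-Ce^{-cA_h}),\qquad A_{h'}\ge(1+\rho/2)A_h .$$
Along the sequence $h,h',h'',\dots$ the numbers $A_h$ grow geometrically, so the product of the factors $1-Ce^{-cA_h}$ is positive. Thus
$$h\underline f_h>A\ \text{ for some }h\quad\Longrightarrow\quad f_\infty>0,\tag{7}$$
and $A$ can be chosen locally uniformly in $\beta$.

If $\beta$ is hot, there is a sequence of $h$ along which $h\overline f_h=B_h\to\infty$. Lemma 5 with $\delta=1/2$ shows that $h\underline f_h\to\infty$ along this sequence. Now (7) proves item 3.

Item 1 shows that a cold value is not hot. For fixed $h$, the probability $f_h(u)$ is approximated by a sum over paths of bounded length, uniformly in $u$ and locally uniformly in $\beta$. Hence $\overline f_h$ and $\underline f_h$ are continuous in $\beta$, and the cold set is open. At a hot value the hypothesis of (7) holds for some $h$. It persists for nearby $\beta$, which are therefore hot as well. ∎

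### 3.4. Proof of the main theorem

We use Lévy's extension of the Borel–Cantelli lemma [12, Section 12.15]. It states that if $(\mathcal G_t)$ is a filtration and $E_t\in\mathcal G_{t+1}$, then almost surely infinitely many $E_t$ occur if and only if $\sum_t\mathbb P(E_t\mid\mathcal G_t)=\infty$.

*Proof of Theorem 1.* First let $\xi$ be non-dyadic, so that the chain never hits $0$. Let $i_1>i_2>\dots$ be the switches of $z_0$ that do not exceed $L_0$, and put $i_0=L_0+1$. Since $x_0$ is dyadic, for large $m$ the number $1-m$ is a switch of $z_0$ exactly when $m\in S$. Therefore
$$\#\{t:i_t\ge-m\}=N_m+O(1),$$
and (2) is equivalent to $\sum_t(1+|i_t|)^{-1}<\infty$.

Let $R_t$ be the number of records with level in $[i_t,i_{t-1})$. By item 2 of Lemma 3, given $R_1,\dots,R_{t-1}$, the variable $R_t$ is stochastically dominated by a geometric variable of mean $\varepsilon^{-2}$.

**The cold phase.** By Proposition 1, the lengths of successive excursions are conditionally dominated by one variable with an exponential tail. The strong law of large numbers and the Borel–Cantelli lemma give the following, almost surely for large $t$. We have $R_1+\dots+R_t\le Ct$, the first $t$ excursions take at most $Ct$ steps, and the $t$-th excursion takes $o(t)$ steps.

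During the $t$-th excursion the level is thus at most $-t+o(t)$. Hence $\limsup_nL_n/n\le-c$.

Since $2^{L(z)}<|z|\le M2^{L(z)}$, we have $\tau_{-m}\le T_m\le\tau_{-m-s}$. Item 1 of Lemma 3 gives $\tau_{-m}\ge N_m/s-O(1)$. The number of records before $\tau_{-m-s}$ is at most $R_1+\dots+R_t$ with $t=N_m+O(1)$. So $\tau_{-m-s}\le CN_m$ for large $m$.

**The critical phase.** The chain leaves every finite strip of levels, so $\mathbb P_u(\tau_0=\infty)\le\overline f_h\to0$. Hence there are infinitely many records, with levels $\kappa_0>\kappa_1>\dots$, and $\liminf_n|z_n|=0$. Put
$$\Sigma=\sum_t(1+|\kappa_t|)^{-1}.$$
Item 1 of Lemma 3 gives $\Sigma\ge c\sum_{t\ge1}(1+|i_t|)^{-1}$. In the other direction, if $i_{t-1}\le0$, the records counted by $R_t$ contribute at most $\varepsilon^{-2}(1+|i_{t-1}|)^{-1}$ to $\mathbb E\Sigma$. Thus $\Sigma<\infty$ almost surely if (2) holds, and $\Sigma=\infty$ almost surely otherwise.

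Fix $H\in\mathbb Z$. Let $E_t$ be the event that the excursion from the record of level $\kappa_t$ reaches a level at least $H$. If $\kappa_t<H$, the probability of $E_t$, given the past up to that record, lies between $c/(H-\kappa_t)$ and $C/(H-\kappa_t)$. By Lévy's lemma, almost surely infinitely many $E_t$ occur if and only if $\Sigma=\infty$. This holds for every $H$. So $L_n\to-\infty$ under (2), and $\limsup_nL_n=+\infty$ otherwise.

**The hot phase.** Each excursion is infinite with conditional probability at least $f_\infty$. So there are finitely many records, and $\min_nL_n>-\infty$.

Call a time $n$ *$m$-good* if $L_n<L_{n+1}\le L_{n+i}$ for $1\le i\le m$. Call it *good* if it is $m$-good for every $m$. Given the past up to time $n$, this time is good with probability at least $c_0=\varepsilon f_\infty$.

At a good time the chain leaves its level forever, so the expected number of visits to any level is at most $1/c_0$. The exit time from the strip $0\le L<h$ therefore has mean at most $h/c_0$ from every starting point. By the Markov property, it is at least $m$ with probability at most $Ce^{-cm/h}$. Letting $t\to\infty$ in Lemma 6 gives $\mathbb P_u(\sigma_h<\tau_0<\infty)\le Ce^{-ch}$. Taking $h=\lceil\sqrt m\rceil$, we obtain
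$$\mathbb P_u(m\le\tau_0<\infty)\le Ce^{-c\sqrt m}.$$
So, except with probability $Cm^2e^{-c\sqrt m}$, every $m$-good time $n<m^2$ is good.

Whether $n$ is $m$-good is known at time $n+m$. Apply Azuma's inequality to each residue class of $n$ modulo $m$. Except with probability $me^{-cm}$, at least $c_0m^2/2$ of the times $n<m^2$ are $m$-good.

Both exceptional probabilities are summable in $m$. After a good time the chain stays strictly above its level at that time. Hence, almost surely for large $m$, we have $L_n\ge\min_iL_i+c_0m^2/2$ for all $n\ge m^2$. This proves item 3.

**Dyadic roots.** Now $z_0$ has finitely many switches. By item 2 of Lemma 3, the total number of records has finite mean. In the cold phase each excursion has conditional mean length at most $C$, so $\mathbb ET<\infty$. In the critical phase every excursion ends, so $T<\infty$ almost surely. Here $\mathbb P_u(\tau_0\ge h/2)\ge c/h$, so
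$$\mathbb E_u\tau_0=\infty\qquad\text{for critical }\beta\text{ and every }u\text{ of level }0.\tag{8}$$
Thus $\mathbb ET=\infty$. In the hot phase the first excursion is infinite with probability at least $f_\infty$. ∎

### 3.5. Location of the phases

**Theorem 2.** *Let $a\in[1/2,1)$ and $n_q\ge3$.*

1) *Every $\beta\ge3/4$ is cold.*
2) *If*
$$2^{n_q-1}\left(3-\frac{11}{4a}\right)\ge n_q+9,\tag{9}$$
*then every sufficiently small $\beta>0$ is hot, and there is a critical value in $(0,3/4)$.*

**Remark 2.** Condition (9) holds for $a\ge0.96$ and $n_q\ge8$. For any $a>11/12$ it holds for all large $n_q$.

*Proof.* Let $L(u)=0$ and $k_j=L(u-j)$. By Lemma 1,
$$\sum_jw_j\max(k_j,-2)\le Me^{-\beta^2}+\frac M2e^{-4\beta^2}-\frac{3M}4e^{-\beta^2/4}.$$
The right side is negative when $4e^{-3\beta^2/4}+2e^{-15\beta^2/4}<3$, which holds for $\beta\ge3/4$. Azuma's inequality for the truncated increments gives $\mathbb P_u(\tau_0>n)\le e^{-cn}$. So $\overline f_h$ decays exponentially, and item 1 follows.

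For item 2 the level alone is not a suitable Lyapunov function, because a long run of equal digits allows a long fall. We therefore subtract a penalty for such runs. Condition (9) reads $3M-11\alpha\ge n_q+9$. It implies $\alpha<M/2$ and $M>36$.

We work on the set $Z=\pm\frac13+\mathbb Z[\frac12]$, which is invariant under the chain, doubling and halving. For $z\in Z$, every sufficiently negative integer is a switch. Let $g_i(z)\ge0$ be the distance from $i$ to the largest switch of $z$ not exceeding $i$, and put
$$V(z)=L(z)-\frac3M\sum_{i\le L(z)}g_i(z).$$
Then $V\le L$ and $V(2z)=V(z)+1$.

Let $u\in Z$ have level $0$, and put $g=g_0(u)$. Since $g_i(u-j)=g_i(u)$ for $i\le0$, we have $V(u-j)-V(u)=X_j-Y_j$, where
$$X_j=k_j^++\frac3M\sum_{k_j<i\le0}g_i(u),\qquad Y_j=k_j^-+\frac3M\sum_{0<i\le k_j}g_i(u-j).$$
Here $k^\pm=\max(\pm k,0)$. For $i\ge0$ let $\mu_i$ be the number of moves with $|u-j|\le\alpha2^{-i}$, that is, with $k_j<-i$. We estimate the four terms in turn.

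First, at least $2M-4\alpha-2$ moves have $|u-j|>2\alpha$, and at least $M-3\alpha-1$ have $|u-j|>4\alpha$. So
$$\sum_jk_j^+\ge3M-7\alpha-3.$$

Second, Lemma 1 gives $\mu_i\ge M2^{-i-1}$ for $0\le i<\log_2M$, and $g_{-i}(u)\ge\max(g-i,0)$. So
$$\sum_j\sum_{k_j<i\le0}g_i(u)=\sum_{i\ge0}\mu_i\,g_{-i}(u)\ge(M-1)g-M .$$

Third, $\mu_i\le2\alpha2^{-i}+1$. Since $-g$ is a switch, $\|u\|\ge2^{-g-2}$, and hence $\mu_i=0$ for $i\ge n_q+g$. So
$$\sum_jk_j^-=\sum_{i\ge0}\mu_i\le4\alpha+n_q+g .$$

Fourth, $g_1(u-j)$ equals $g+1$ for one parity of $j$ and $0$ for the other. On the four classes of $j$ modulo $4$, the values of $g_2(u-j)$ are $g+2,1,0,0$ in some order. By Lemma 1,
$$\sum_j\sum_{0<i\le k_j}g_i(u-j)\le\frac M2(g+1)+\frac M8(g+3).$$

Using $e^{-9\beta^2}\le w_j\le1$, we obtain
$$\sum_jw_j(X_j-Y_j)\ge e^{-9\beta^2}\left(3M-7\alpha-6+\Big(3-\frac3M\Big)g\right)-\left(4\alpha+n_q+\frac{21}8+\frac{23}8g\right).$$
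At $\beta=0$ the coefficient of $g$ is $1/8-3/M>0$, and the constant term is at least $3/8$ by (9). Both remain positive for small $\beta$. For such $\beta$ we have $PV\ge V+c$ on $Z$.

Fix $u\in Z$ of level $0$ and integers $h\ge1$, $H\ge0$. Put $\Theta=\min(\sigma_h,\tau_{-H})$ and $q=\mathbb P_u(\sigma_h<\tau_{-H})$. By (3), $q\le(H+1)\overline f_h$. Apply optional stopping at $\min(\Theta,n)$, use $V\le L\le h+1$, and let $n\to\infty$. This gives
$$V(u)+c\,\mathbb E_u\Theta\le(h+1)q-H(1-q).$$
If $\beta$ were cold, letting $h\to\infty$ would give $V(u)\le-H$ for every $H$, which is impossible. If $\beta$ were critical, then for $H=0$ the right side would be bounded in $h$, contradicting (8). So $\beta$ is hot.

Finally, the cold and hot sets are disjoint, open and nonempty, so they cannot cover $(0,\infty)$. By item 1, any remaining value is less than $3/4$. ∎

**Remark 3.** The variant in [4] that uses the sign of the correction, with search set $\Omega^+_{r,1}$ and $r\le-1$, has no such transition. For $u>0$ its moves are $0\le j<M$. At least $M/2$ of them still lower the level. Those that raise it satisfy $j>3M/4$, raise it by exactly one, and have smaller weights. So the truncated increment of the level has uniformly negative mean for every $\beta>0$, and $\tau_0$ has an exponential tail. Lemma 3 and the proof for the cold phase then apply unchanged. This variant therefore converges at least exponentially fast at every temperature, and for non-dyadic roots $T_m$ is again of order $N_m$.

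## 4. Conclusions

For the algorithm of Definition 1, we have determined how convergence depends on the right-hand side. In the cold phase it converges for every root, and the number of calls to the annealer is governed by the number of digit changes of the root. In the hot phase it diverges for every non-dyadic root. In the critical phase it converges exactly for the dyadic roots and the roots satisfying (2). Under condition (9), all three phases occur.

We have not shown that the phase changes monotonically with $\beta$, nor that the critical set is a single point. We also do not know the least number of qubits for which a hot phase exists. Theorem 2 shows that it is at most eight.
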